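# THE DUALITY GAP BELOW THE SAMPLING ERROR: A THRESHOLD FOR COPYING IN GANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The empirical duality gap has been proposed both as a quality metric for Generative Adversarial Networks (GANs) and as their training loss. We prove that once the gap is below the sampling error by a polylogarithmic factor, the generator must output near-copies of the $n$ training points, with nearly the right frequencies. This happens even when the discriminator is a single ReLU neuron. For that discriminator the threshold is $n^{-1/2}$, in every dimension and for every normalized data distribution with min-entropy at least of order $\log^2 n$. We also find the threshold for wide networks on well-spread data. It is $\sqrt{w/n}$ for one spectrally normalized hidden layer of width $w\le d$ on $\mathbb R^d$, and $\sqrt{p/n}$ for one hidden layer with $p$ parameters and bounded output. The true distribution attains these values up to logarithms without copying.

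## 1 INTRODUCTION

Generative Adversarial Networks (Goodfellow et al., 2014) learn a distribution through a game between a generator $g$ and a discriminator $f$. The objective is

$$\inf_g\sup_f V(f,g)=\mathop{E}_{x\sim p_{data}}[\phi(f(x))]+\mathop{E}_{z\sim p_z}[\phi(1-f(g(z)))],\tag{1}$$

where $p_z$ is a standard Gaussian distribution. The duality gap of a pair $(f^*,g^*)$ is the total amount that the two players could gain by deviating. The paper *DG-GAN: the GAN with the duality gap* bounds the $\mathcal F$-distance between the true and generated distributions by a sampling error plus the empirical duality gap $\widehat{DG}$. It then proposes to train by minimizing $\widehat{DG}$.

The first problem that remains is what a small gap says about the generated samples. The $\mathcal F$-distance is weak, and the general comparisons with stronger metrics require a gap that is exponentially small in the dimension.

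The second problem is how far the gap should be pushed. The generator sees the data only through the discriminator, and a small discriminator cannot store a large training set. One may therefore hope for a wide range of gaps in which the generator fits the data closely and still produces new samples. We show that this range ends at the sampling error, up to logarithms.

Our main contributions are:

- We bound the fraction of generated samples that are not copies by $\widetilde O(\sqrt n)\cdot\widehat{DG}$, up to a chosen tolerance. The bound does not depend on the dimension, the covariance of the data or the size of the generator. It improves with the width of the discriminator (Theorem 4.1).
- For bounded discriminators with five hidden layers, we prove such a bound for every training set in the unit ball (Theorem 4.2).
- We show that the resulting thresholds match the sampling error up to logarithms (Theorem 5.1).

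Section 2 reviews related work. Section 3 defines the duality gap and the copying error. Section 4 states the bounds, and Section 5 gives their sharpness and their consequence for training. Section 6 concludes, and the longer proofs are in Appendix A.

## 2 RELATED WORK

Grnarova et al. (2019) proposed the duality gap for monitoring GANs, and the DG-GAN paper gave it a generalization bound. Arora et al. (2017) showed that $\widetilde O(p/\epsilon^2)$ memorized samples fool all discriminators with $p$ parameters. Thus copying is sufficient for a small gap, and we study when it is necessary. Zhang et al. (2018) bounded the bounded-Lipschitz distance by the single-neuron distance raised to the power $2/(d+3)$, up to logarithms. Niles-Weed & Shkrob (2026) showed that a similar decay of the exponent is unavoidable for the max-sliced Wasserstein distance between general measures. Yang & E (2021) studied memorization in the long-time limit of a simplified training model. Bhattacharjee et al. (2023) gave a framework for detecting copying. In privacy, Dinur & Nissim (2003) showed that subset sums of $n$ bits with error $o(\sqrt n)$ reveal almost all the bits. Our result has the same spirit, but whole records are revealed, and they appear directly in the generator's output.

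The closest work in technique is by Bubeck et al. (2020). They fit $n\le\mathrm{poly}(d)$ nearly orthogonal points with a network of total weight $\widetilde O(\sqrt n)$, by adding a data-dependent perturbation to a random neuron. We borrow this idea. Their network is controlled only at the data points, whereas we need control on the whole space, without orthogonality or isotropy. We also use Fourier representations of neurons (Barron, 1993) and the moment argument for dissociated sets (Rudin, 1960). Theorem 4.2 combines random hyperplanes (Charikar, 2002), four-wise independent signs (Alon et al., 1999) and domain compression (Acharya et al., 2020).

## 3 THE DUALITY GAP

Throughout, $C$ and $c$ are positive absolute constants, and $n$ is larger than an absolute constant. We put $L=\lceil\log n\rceil$ and fix a tolerance $\eta\in[1/n,1/2]$. The training set is $x_1,\dots,x_n\in\mathbb R^d$, and $\hat p$ is its empirical distribution. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $Pf$ for $E_{x\sim P}f(x)$.

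### 3.1 THE DUALITY GAP OF GANS

**Definition 3.1.** *(Discriminators)* Let $\sigma(t)=\max(t,0)$ and $\mathrm{clip}(t)=\min(1,\sigma(t))$. A network of depth $H\ge2$ and width $w\ge1$ is a real-valued composition of $H$ affine maps, with $\sigma$ between them and at most $w$ units in each hidden layer. Biases are arbitrary. We consider two classes.

- $\mathcal F_{sn}$ consists of the networks whose weight matrices have spectral norms with product at most $1$.
- $\mathcal F_{cl}$ consists of all networks followed by $\mathrm{clip}$.

Both classes are closed under $f\mapsto1-f$. They grow with $H$, because identity layers can be inserted. For either class $\mathcal F$, put $d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}(P-Q)f$.

**Definition 3.2.** *(Empirical duality gap)* Take $\phi(t)=t$. Let $p_g$ be the law of $g(z)$, assumed to have a finite first moment, and let $\widehat V(f,g)=\hat pf+1-p_gf$. Then

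$$\widehat{DG}(f^*,g^*)=\sup_{f\in\mathcal F}\widehat V(f,g^*)-\inf_{g\in\mathcal G}\widehat V(f^*,g).\tag{2}$$

We assume only that $\mathcal G$ contains the constant maps $g_i\equiv x_i$. In Sections 3 and 4 the latent distribution is arbitrary, so it may also be the empirical distribution of $m$ Gaussian samples.

The DG-GAN paper proves the next inequality for a universal generator class. Point masses are enough, as is implicit in Arora et al. (2017).

**Theorem 3.1.** *For every pair, $\widehat{DG}(f^*,g^*)\ge d_{\mathcal F}(\hat p,p_{g^*})$. Equality holds when $f^*\equiv1/2$.*

*Proof.* The supremum in (2) equals $1+d_{\mathcal F}(\hat p,p_{g^*})$. The average of $\widehat V(f^*,g_i)$ over $i$ is $1$, so the infimum is at most $1$. It equals $1$ when $f^*$ is constant. $\square$

**Remark 3.1.** Let $\phi$ be concave and $C^2$ near $1/2$, with $\phi'(1/2)>0$. An example is $\phi=\log$. The same averaging bounds the infimum in (2) by $2\phi(1/2)$. For $f\in\mathcal F_{cl}$ and small $t>0$, the function $\frac12+t(f-\frac12)$ needs one more layer of two units. Its payoff is at least $2\phi(\frac12)+\phi'(\frac12)\,t\,(\hat p-p_{g^*})f-C_\phi t^2$. Optimizing over $t$ shows that the gap of the enlarged class is at least $c_\phi\, d_{\mathcal F_{cl}}(\hat p,p_{g^*})^2$. So our lower bounds for $\mathcal F_{cl}$ carry over, with the thresholds squared.

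### 3.2 COPYING AS A METRIC

**Definition 3.3.** *(Copying error)* $\Delta_\eta(g)$ is the infimum of $\Pr(|X-Y|>\eta)$ over all couplings of $X\sim\hat p$ and $Y\sim p_g$.

So $\Delta_\eta(g)\le\delta$ means that, except with probability $\delta$, the generator picks a uniformly random training point and moves it by at most $\eta$. For distributions on the unit ball, the Wasserstein distance satisfies $W_1(\hat p,p_g)\le\eta+2\Delta_\eta(g)$.

## 4 THE LOWER BOUND ON THE DUALITY GAP

The main theorem needs one condition on the training set, which excludes short additive relations. Section 5 shows that it holds for samples from any distribution with enough entropy.

**Definition 4.1.** *(Generic points)* A family of at most $n$ points $a_i$ is $\eta$-generic if $|\sum_i\alpha_ia_i|\ge\eta$ for every nonzero integer vector $\alpha$ with $\sum_i|\alpha_i|\le2L$.

In particular, the points are $\eta$-separated.

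**Definition 4.2.** *(Effective dimension)* Let $\Sigma=\frac1n\sum_ix_ix_i^\top$, and let $\Pi_j$ project onto its $j$ leading eigenvectors. The effective dimension $k$ is the least $j$ such that $|x_i-\Pi_jx_i|\le\eta$ for more than $\eta n$ indices $i$.

**Theorem 4.1.** *Let $x_1,\dots,x_n$ be $\eta$-generic unit vectors, in any dimension. For any width and depth, put*

$$\epsilon_*=\sqrt{\frac{\min(w,k)}{n}}\ \text{ for }\mathcal F_{sn},\qquad \epsilon_*=\min\Big(1,\sqrt{\frac{wk}{n}}\Big)\ \text{ for }\mathcal F_{cl}.$$

*Then every $f^*\in\mathcal F$ and every generator $g^*$ with values in the unit ball satisfy*

$$\Delta_\eta(g^*)\le K\,\frac{\widehat{DG}(f^*,g^*)}{\epsilon_*}+2\eta,\qquad K=C(L/\eta)^{17}.\tag{3}$$

*In particular, since $k\ge1$, a single neuron already gives $\Delta_\eta(g^*)\le K\sqrt n\,\widehat{DG}(f^*,g^*)+2\eta$.*

We have not optimized the exponent in $K$.

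**Remark 4.1.** If $k>d/2$, then (3) holds for $\eta$-generic points anywhere in the unit ball, and for generators with values anywhere in $\mathbb R^d$. In general some normalization is necessary. Suppose that $d>n$, and add to each training point a uniform unit vector orthogonal to the span of the data. Every output is then far from the training set, but the mean of a neuron with unit weight vector changes by at most $(d-n)^{-1/2}$.

The proof rests on a random neuron whose mean has a narrow bump at each chosen point and nearly vanishes everywhere else. Let

$$\Lambda(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)=\max(0,1-|t|).$$

**Lemma 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $n^{-3}\le r\le c_0/L$ and $D\le2n$. Let $A=\{a_i\}$ be an $r$-generic set in the unit ball of $\mathbb R^D$. Suppose that an orthogonal projection $B$ satisfies*

$$|Ba_i|\ge r\ \text{ for all } i,\qquad\Big\|\sum_i(Ba_i)(Ba_i)^\top\Big\|\le\frac{2n}{D}.$$

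*Then there are a number $\gamma\ge c\,r^6\sqrt{D/n}$ and a random function $\nu(x)=\kappa\,\Lambda(\xi\cdot x-b)$, with $|\kappa|\le1$, such that $h=E\nu/\gamma$ has these properties.*

*(a) $h(a_i)\ge1-r$ for all $i$.*

*(b) $|h(x)|\le\mathbf 1\{\mathrm{dist}(x,A)<r\}+r$ for all $x\in\mathbb R^D$.*

*(c) For $q\le D$, one can couple $q$ copies of $\nu$ so that the matrix $\Xi$ with rows $\xi_1,\dots,\xi_q$ has $E\|\Xi\|\le Cr^{-2}\sqrt D$.*

The factor $\sqrt D$ in $\gamma$ comes from letting the weight vector $\xi$ depend on the data. It cancels the length of $\xi$, which is why no dimension appears in the single-neuron bound. The next lemma assembles copies of $\nu$ into a discriminator.

**Lemma 4.2.** *Let $h$ be as above. For distributions $P,Q$ on $\mathbb R^D$ with finite first moments,*

$$(P-Q)h\le Cr^{-8}\sqrt{\frac{n}{\min(w,D)}}\;d_{\mathcal F_{sn}}(P,Q),\tag{4}$$

$$(P-Q)h\le Cr^{-8}\Big(1+\sqrt{\frac n{wD}}\Big)\,d_{\mathcal F_{cl}}(P,Q)+r.\tag{5}$$

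A deeper bounded discriminator can hash its input, and then genericity is not needed.

**Theorem 4.2.** *Let $x_1,\dots,x_n$ be arbitrary points of the unit ball. Let $\mathcal F=\mathcal F_{cl}$ with $H\ge6$ and $w\ge C(L/\eta)^2$. Then every pair $(f^*,g^*)$ satisfies*

$$\Delta_\eta(g^*)\le4\Big(1+\frac{6\sqrt n}{w}\Big)\widehat{DG}(f^*,g^*)+\frac1n.\tag{6}$$

## 5 THE THRESHOLD AND THE ALGORITHM

Call a distribution on the unit sphere *diffuse* if every closed ball of radius $\eta$ has mass at most $e^{-5L^2}$. The uniform distribution gives such a ball mass at most $e^{-3d/8}$. It is therefore diffuse even when $n$ is as large as $e^{c\sqrt d}$.

**Theorem 5.1.** *Let the $x_i$ be independent samples from a diffuse $p_{data}$.*

*(i) With probability at least $1-1/n$, they are $\eta$-generic.*

*(ii) If $\|Exx^\top\|\le\rho/d$ and $n\ge dL$, then $k\ge\eta d/(12\rho)$ with probability at least $1-1/n$.*

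*(iii) Let $f_0\equiv1/2$ and $p_{g_0}=p_{data}$. Then $\Delta_\eta(g_0)\ge1-1/n$, and $E\,\widehat{DG}(f_0,g_0)$ is at most*

- *$C\sqrt{\min(w,d)/n}$ for $\mathcal F_{sn}$ with $H=2$;*
- *$C\sqrt{wH\log(nH)/n}$ for $\mathcal F_{sn}$, if $w\le d\le n$ and $p_{data}$ is uniform;*
- *$C\sqrt{pH\log p/n}$ for $\mathcal F_{cl}$, where $p$ is the number of parameters.*

Fix $\eta$ and $H$, and let $p\le n$. Call the data *well spread* if (ii) applies with bounded $\rho$. Theorems 4.1, 4.2 and 5.1 then give the following thresholds.

| Discriminator | Diffuse data | Threshold |
|---|---|---|
| $\mathcal F_{sn}$, one neuron | any | $n^{-1/2}$ |
| $\mathcal F_{sn}$, $H=2$ | well spread | $\sqrt{\min(w,d)/n}$ |
| $\mathcal F_{sn}$, $w\le d$ | uniform, $n\ge dL$ | $\sqrt{w/n}$ |
| $\mathcal F_{cl}$, $H=2$ or $w\le d$ | well spread | $\sqrt{p/n}$ |
| $\mathcal F_{cl}$, $H\ge6$, $w\ge\max(d,CL^2/\eta^2)$ | any | $\sqrt{p/n}$ |

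In each row, the true distribution reaches the threshold up to logarithms and copies almost nothing. Every generator with values in the unit ball that goes a polylogarithmic factor lower has $\Delta_\eta\le3\eta$. This has a direct consequence for any algorithm that minimizes the empirical gap.

**Corollary 5.1.** *Let $p_{data}$ be diffuse. With probability at least $1-1/n$, every pair as in Theorem 4.1 with $\widehat{DG}(f^*,g^*)\le\eta\epsilon_*/K$ satisfies*

$$\Delta_\eta(g^*)\le3\eta,\qquad\mathrm{TV}(p_{g^*},p_{data})\ge1-3\eta-1/n.$$

*Proof.* The first bound follows from (3) and Theorem 5.1(i). The $\eta$-neighborhood of the training set then has $p_{g^*}$-mass at least $1-3\eta$. Its $p_{data}$-mass is at most $ne^{-5L^2}\le1/n$. $\square$

Once $\widehat{DG}$ has reached the sampling error, further training improves a bound of the form "sampling error plus $\widehat{DG}$" by at most a factor of two. A polylogarithmic factor later, the generator is copying. Training should therefore aim for a gap comparable to the sampling error. Stopping there does not by itself exclude copying.

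## 6 CONCLUSION

We have located, up to logarithms, the value of the empirical duality gap below which a GAN must copy its training set. In the cases tabulated above it is the sampling error, even when the discriminator is far too small to store the data.

Three questions remain. The first is the true size of the logarithmic factor. The second is whether genericity in Theorem 4.1 can be weakened to separation. The third is to treat convolutional discriminators and gradient penalties.

## A THE PROOF OF THEOREMS

### A.1 THE PROOF OF THEOREM 4.1

We sort the training points by the number of principal components they need, and apply the two lemmas in each principal subspace.

**Proof.** Put $r=c_0(\eta/L)^2$ and $Q=p_{g^*}$. Then $n^{-3}\le r\le c_0/L$.

*Step 1: levels.* Let $D_0=\min(d,2n)$, $D_{l+1}=\lfloor D_l/2\rfloor$ and $B_l=\Pi_{D_l}-\Pi_{D_{l+1}}$. At most $2L$ of the $D_l$ are nonzero, and $x_i=\sum_lB_lx_i$. Since $\mathrm{tr}\,\Sigma\le1$, the $j$-th eigenvalue of $\Sigma$ is at most $1/j$. Hence

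$$\|B_l\Sigma B_l\|\le\frac1{D_{l+1}+1}\le\frac2{D_l}.\tag{7}$$

The *level* of $i$ is the least $l$ with $|B_lx_i|\ge r$. It exists because $|x_i|=1$. For $i$ of level $l$, put $a_i=\Pi_{D_l}x_i$. Then

$$|x_i-a_i|\le r\sqrt{2L}\le\eta.\tag{8}$$

For $\alpha$ as in Definition 4.1, this gives $|\sum\alpha_ia_i|\ge\eta-2L\cdot r\sqrt{2L}\ge r$. Also $B_la_i=B_lx_i$. So, by (7), any set of points $a_i$ of level $l$ satisfies the hypotheses of Lemma 4.1 in the range of $\Pi_{D_l}$, with $B=B_l$.

Call $i$ *discarded* if its level has $D_l<k$. By (8), such a point has $|x_i-\Pi_{k-1}x_i|\le\eta$. So at most $\eta n$ indices are discarded.

*Step 2: closeness after projection implies closeness.* Let $U_i$ be the open ball of radius $\eta/2$ about $x_i$. These balls are disjoint. Suppose that $i$ has level $l$, that $|x|\le1$, and that $|\Pi_{D_l}x-a_i|<r$. Then

$$x\cdot x_i=(\Pi_{D_l}x)\cdot a_i+x\cdot(x_i-a_i)\ge(1-2Lr^2)-r-r\sqrt{2L}\ge1-4r\sqrt L.$$

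Thus $|x-x_i|^2\le8r\sqrt L<\eta^2/4$, and $x\in U_i$.

*Step 3: testing the missing mass.* Let $S_l$ be the set of indices of level $l$ that are not discarded and have $Q(U_i)<1/n$. For each nonempty $S_l$, apply Lemma 4.1 to $\{a_i:i\in S_l\}$ and put $h_l(x)=h(\Pi_{D_l}x)$.

By (a), $h_l(x_i)\ge1-r$ for $i\in S_l$. By (b) and Step 2, on the unit ball we have $|h_l|\le\sum_{i\in S_l}\mathbf 1_{U_i}+r$. Therefore

$$\hat p\,h_l\ge\frac{|S_l|}n-r,\qquad Qh_l\le\sum_{i\in S_l}Q(U_i)+r.$$

Matching mass $\min(1/n,Q(U_i))$ between $x_i$ and $U_i$ gives a coupling, so

$$\Delta_\eta(g^*)\le\sum_i\Big(\frac1n-Q(U_i)\Big)_+\le\eta+\sum_{l:\,S_l\neq\emptyset}\big[(\hat p-Q)h_l+2r\big].$$

Both discriminator classes are closed under orthogonal projection of the input, and $D_l\ge k$ in every term. Lemma 4.2 therefore gives $(\hat p-Q)h_l\le Cr^{-8}d_{\mathcal F}(\hat p,Q)/\epsilon_*+r$. There are at most $2L$ terms. Since $6Lr\le\eta$ and $Lr^{-8}\le C(L/\eta)^{17}$, Theorem 3.1 gives (3).

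For Remark 4.1, suppose that $k>d/2$. As $k\le n$, we have $D_0=d$, and only level $0$ is kept. Step 2 is then immediate for all $x\in\mathbb R^d$. A point with no level has norm at most $\eta$, so it can be counted among the at most $\eta n$ discarded points. The rest is unchanged. $\square$

### A.2 THE PROOF OF LEMMA 4.1

We first build the bumps from a random Fourier feature, and then replace the feature by a neuron.

**Proof.** Fix a smooth, compactly supported function $\psi(s)=s\chi(s)$, where $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Then $|\psi(s)-s|\le s^{2L}$. By Fourier inversion,

$$\psi(s)=C_\psi\,E[\omega e^{\mathrm its}],$$

where $t$ has density proportional to $|\widehat\psi|$ and $\omega=\omega(t)$ has modulus one. Both $C_\psi$ and $E|t|$ are absolute constants.

Let $\zeta,\zeta'$ be standard Gaussian vectors in $\mathbb R^D$, and let $\theta_0$ be uniform on $[0,2\pi]$. Take $t,\zeta,\zeta',\theta_0$ independent. Define

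$$T=r^{-2},\qquad\lambda=r^3\sqrt{D/n},\qquad\theta_i=T\zeta\cdot a_i+\theta_0,\qquad v_i=e^{|a_i|^2/2}\frac{Ba_i}{|Ba_i|^2},$$

$$u=\lambda\sum_iv_i\cos\theta_i,\qquad\xi=T\zeta+tu+\zeta'.$$

*Step 1: the perturbation $u$ is small in every direction.* We claim that, for every real vector $y$,

$$E\Big(\sum_iy_i\cos\theta_i\Big)^{2L}\le(2L)^L|y|^{2L}.\tag{9}$$

Expand the power into exponentials $e^{\mathrm i\sum\alpha_i\theta_i}$ with $\sum|\alpha_i|\le2L$. The absolute values of the coefficients sum to at most $(\sum|y_i|)^{2L}\le n^L|y|^{2L}$. For $\alpha\ne0$, genericity bounds the modulus of the expectation by $e^{-T^2r^2/2}\le n^{-L}$.

The coefficient of $\alpha=0$ is the value that the moment would have for independent uniform phases. By Khintchine's inequality it is at most $(2L-1)!!\,|y|^{2L}\le L^L|y|^{2L}$. This proves (9).

The hypotheses on $B$ give $\lambda^2\sum_i(v_i\cdot x)^2\le6r^2|x|^2$. Hence

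$$E(u\cdot x)^{2L}\le(12Lr^2|x|^2)^L.\tag{10}$$

Since $e^{-|x|^2/2}|x|^{2L}\le L^L$, a small enough $c_0$ gives

$$e^{-|x|^2/2}\,E(u\cdot x)^{2L}\le(12c_0^2)^L\le n^{-20}\quad\text{for all }x\in\mathbb R^D.\tag{11}$$

*Step 2: the mean of the Fourier feature.* Put

$$F(x)=\frac{2C_\psi}{\lambda}\,\mathrm{Re}\,E\big[\omega e^{\mathrm i(\theta_0+\xi\cdot x)}\big]=\frac2\lambda\,e^{-|x|^2/2}\,E\big[\cos(T\zeta\cdot x+\theta_0)\,\psi(u\cdot x)\big].$$

The equality follows by averaging over $t$ and $\zeta'$. By (11) and $\lambda\ge n^{-10}$, replacing $\psi(u\cdot x)$ by $u\cdot x$ changes $F(x)$ by at most $2n^{-10}$. Also,

$$E[\cos(T\zeta\cdot x+\theta_0)\cos\theta_i]=\tfrac12e^{-T^2|x-a_i|^2/2}.$$

Therefore

$$\Big|F(x)-\sum_iJ_i(x)\Big|\le2n^{-10},\qquad J_i(x)=(v_i\cdot x)\,e^{-|x|^2/2}\,e^{-T^2|x-a_i|^2/2}.\tag{12}$$

With $s=|x-a_i|$, we have

$$|J_i(x)|\le(1+s/r)\,e^{s}\,e^{-T^2s^2/2}\le\exp\Big(\frac{2s}r-\frac{s^2}{2r^4}\Big).$$

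This is always at most $e^{2r^2}$, and it is at most $n^{-20}$ when $s\ge r/4$. The points are $r$-separated, so at most one index has $s<r/4$. Thus

$$|F(x)|\le\mathbf 1\{\mathrm{dist}(x,A)<r/4\}+r.\tag{13}$$

For $|\tau|\le r^3$,

$$J_i((1+\tau)a_i)=(1+\tau)\exp\big(-\tfrac12(2\tau+\tau^2+T^2\tau^2)|a_i|^2\big)\ge1-r^2.$$

At this point every other term of (12) has $s\ge r/4$. Hence

$$F((1+\tau)a_i)\ge1-r.\tag{14}$$

*Step 3: from the feature to a neuron.* Let $R=r^{-3}$, and let $\tau$ have the triangular density on $[-1/R,1/R]$. Its characteristic function

$$E_\tau e^{\mathrm i\tau b}=\Big(\frac{\sin(b/2R)}{b/2R}\Big)^2$$

is nonnegative and has integral $2\pi R$. Draw $b$ independently, with this function divided by $2\pi R$ as its density. The Fourier transform of $\Lambda$ is $\widehat\Lambda(s)=2(1-\cos s)/s^2$. By Fubini's theorem, for all real $y$,

$$E_b\big[e^{\mathrm ib}\Lambda(y-b)\big]=\frac1{2\pi R}\,E_\tau\big[\widehat\Lambda(1+\tau)\,e^{\mathrm i(1+\tau)y}\big].$$

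Take $\kappa=\mathrm{Re}(\omega e^{\mathrm i(\theta_0+b)})$ and $\nu(x)=\kappa\Lambda(\xi\cdot x-b)$. Then

$$E\nu(x)=\frac{\lambda}{4\pi C_\psi R}\,E_\tau\big[\widehat\Lambda(1+\tau)\,F((1+\tau)x)\big].$$

Put $\gamma=\lambda\,E_\tau\widehat\Lambda(1+\tau)/(4\pi C_\psi R)$. Since $\widehat\Lambda(1+\tau)\ge1/2$, we have $\gamma\ge c\,r^6\sqrt{D/n}$. Moreover, $h(x)$ is a weighted average of the values $F((1+\tau)x)$ with $|\tau|\le r^3$.

Now (a) follows from (14). If $|x-a_i|\ge r$, then $|(1+\tau)x-a_i|\ge(1-r^3)r-r^3\ge r/4$. So (b) follows from (13).

*Step 4: the spectral norm.* Let the $q$ copies share $t$ and be otherwise independent. Then $\Xi=TG+tU+G'$, where $G,G'$ are standard Gaussian matrices and $U$ has independent centered rows $u_j$. Each Gaussian matrix has expected norm at most $2\sqrt D$.

Theorem I of Tropp (2015) states that a sum $U=\sum_jS_j$ of independent centered $q\times D$ matrices satisfies

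$$E\|U\|\le\sqrt{C'v}+C'\big(E\max_j\|S_j\|^2\big)^{1/2},$$

where $v=\max(\|EUU^\top\|,\|EU^\top U\|)$ and $C'=4(1+2\lceil\log(q+D)\rceil)$. Take $S_j=e_ju_j^\top$. By (10), $E(u\cdot x)^{2L}\le|x|^{2L}$. This gives $v\le D$ and, by Minkowski's inequality, $(E|u|^{2L})^{1/L}\le D$. So $E\max_j|u_j|^2\le q^{1/L}D\le CD$. Hence $E\|U\|\le CL\sqrt D$, which proves (c). $\square$

### A.3 THE PROOF OF LEMMA 4.2

**Proof.** For $q$ copies of $\nu$, put $Z=\sum_{j\le q}\nu_j$, so that $EZ=q\gamma h$.

For (4), take $q=\min(w,D)$ and the coupling in (c). By the definition of $\Lambda$, we can write $Z=Z_1-2Z_0+Z_{-1}$. Each of these three networks has one hidden layer of width $q$, and its product of spectral norms is at most $\sqrt q\,\|\Xi\|$. Thus

$$(P-Q)Z\le4\sqrt q\,\|\Xi\|\,d_{\mathcal F_{sn}}(P,Q).$$

Taking expectations and dividing by $q\gamma$ gives (4).

For (5), first let $w\le2$. Since $\Lambda(y)=\mathrm{clip}(y+1)-\mathrm{clip}(y)$, we have $(P-Q)\nu\le2d_{\mathcal F_{cl}}(P,Q)$, which suffices.

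For $w\ge3$, take $q=\lfloor w/3\rfloor$ independent copies and put $M=2q\gamma+8\sqrt{qL}$. We have $|h|\le2$ and $|\nu_j|\le1$. Hoeffding's inequality therefore gives $\Pr(|Z(x)|>M)\le2n^{-32}$ for each $x$. The random function $f=\mathrm{clip}(\frac12+\frac Z{2M})$ belongs to $\mathcal F_{cl}$. Since $|Z|\le q$,

$$\Big|Ef(x)-\frac12-\frac{q\gamma}{2M}h(x)\Big|\le\frac qM\,n^{-32}\quad\text{for all }x.$$

Integrating against $P-Q$ gives

$$(P-Q)h\le\Big(4+\frac{16\sqrt L}{\gamma\sqrt q}\Big)d_{\mathcal F_{cl}}(P,Q)+\frac{4n^{-32}}\gamma.$$

The lower bounds on $\gamma$ and $r$ give (5). $\square$

### A.4 THE PROOF OF THEOREM 4.2

**Proof.** Put $Q=p_{g^*}$ and $\ell=\lceil30L/\eta\rceil$.

*Step 1: a partition.* Define $\Psi:\mathbb R^d\to\{0,1\}^\ell$ by $\Psi(x)_j=\mathbf 1\{\zeta_j\cdot(x,1)>0\}$, where the $\zeta_j$ are independent standard Gaussian vectors.

Suppose that $|x-x_i|>\eta$, and let $y$ be the point of the segment $[x_i,x]$ at distance $\eta$ from $x_i$. The vectors $(x_i,1)$ and $(y,1)$ span a parallelogram of area at least $\eta$, and the product of their lengths is at most $\sqrt{13/2}$. A bit separates them with probability equal to their angle divided by $\pi$, which is at least $\eta/9$. By convexity, that bit also separates $x_i$ from $x$.

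Call $x$ *bad* if $\Psi(x)=\Psi(x_i)$ and $|x-x_i|>\eta$ for some $i$. The expected $Q$-mass of the bad points is at most $n(1-\eta/9)^\ell\le1/n$. Fix a $\Psi$ that achieves this bound.

Let $\mu$ be the image of $\hat p-Q$ under $\Psi$, and let $S=\{s:\mu(s)>0\}$, so that $|S|\le n$. A maximal coupling of the two images lifts to a coupling of $\hat p$ and $Q$. Hence

$$\Delta_\eta(g^*)\le\mu(S)+1/n.\tag{15}$$

*Step 2: hashing.* Let $N$ be a power of two with $w/6<N\le w/3$. Choose a uniformly random linear map $a:\mathbb F_2^\ell\to\mathbb F_2^{2\log_2N}$. Independently, choose a uniformly random polynomial $e$ of degree at most two on $\mathbb F_2^\ell$. The signs $(-1)^{e(s)}$ are four-wise independent, since the dual of the second-order Reed–Muller code has distance eight.

For each value $y$ of $a$, put

$$Y_y=\sum_{a(s)=y}(-1)^{e(s)}\mu(s),\qquad n_y=|S\cap a^{-1}(y)|.$$

Given $a$, we have $EY_y^4\le3(EY_y^2)^2$. The Hölder and Cauchy–Schwarz inequalities then give

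$$E_e|Y_y|\ge\Big(\frac13\sum_{a(s)=y}\mu(s)^2\Big)^{1/2}\ge\sum_{s\in S,\ a(s)=y}\frac{\mu(s)}{\sqrt{3n_y}}.$$

For $s\in S$ we have $E\,n_{a(s)}\le1+n/N^2$. By Jensen's inequality, some choice of $(a,e)$ satisfies

$$\sum_y|Y_y|\ge\frac{\mu(S)}{\sqrt{3(1+n/N^2)}}.\tag{16}$$

Since $\mu$ has total mass zero, the left side equals $2\mu f$ for a $\{0,1\}$-valued function $f$ of $(a(s),e(s))$.

*Step 3: the network.* Encode $(a(s),e(s))$ as the binary digits of two integers $y_1<N$ and $y_2<2N$. Every function of an integer $y\in\{0,\dots,q\}$ is an affine function of the units $\sigma(y-j)$, $0\le j<q$. We use five hidden layers.

1. The first computes the bits $s=\Psi(x)$ through $\sigma(Mt)-\sigma(Mt-1)$, which tends to $\mathbf 1\{t>0\}$ as $M\to\infty$.
2. The second computes all products $s_js_{j'}=\sigma(s_j+s_{j'}-1)$ with $j\le j'$.
3. The third computes the parities that make up $a(s)$ and $e(s)$.
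4. The fourth computes the units $\sigma(y_1-j)$ and $\sigma(y_2-j)$.
5. The fifth computes $\sigma\big(f(y_1,j)+\mathbf 1\{y_2=j\}-1\big)$ for $0\le j<2N$. These units sum to $f(y_1,y_2)$.

The first three layers need $O(\ell^2+\ell\log w)$ units each, and the last two need at most $3N$. All fit in width $w$. Clipping the output and letting $M\to\infty$, dominated convergence gives $\mu f\le d_{\mathcal F_{cl}}(\hat p,Q)$. Combining this with (15), (16) and Theorem 3.1 proves (6). $\square$

### A.5 THE PROOF OF THEOREM 5.1

**Proof.** (i) Fix $\alpha$ with $\alpha_i\ne0$, and condition on the other points. The event $|\sum_j\alpha_jx_j|<\eta$ puts $x_i$ in a ball of radius at most $\eta$. There are at most $(2n+1)^{2L}\le e^{4L^2}$ vectors $\alpha$. So the failure probability is at most $e^{-L^2}\le1/n$.

(ii) The matrix Chernoff bound (Tropp, 2012) gives

$$\Pr\Big(\Big\|\sum_ix_ix_i^\top\Big\|\ge t\Big)\le d\,2^{-t}\quad\text{for } t\ge6\rho n/d.$$

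Since $\rho\ge1$, the choice $t=9\rho n/d$ has $t\ge3L$. Thus $\|\Sigma\|\le9\rho/d$ with probability at least $1-1/n$. By Definition 4.2,

$$k\|\Sigma\|\ge\frac1n\sum_i|\Pi_kx_i|^2\ge\eta(1-\eta^2)\ge\frac{3\eta}4.$$

(iii) The $\eta$-neighborhood of the sample has $p_{data}$-mass at most $1/n$, so $\Delta_\eta(g_0)\ge1-1/n$. By Theorem 3.1, it remains to bound $E\,d_{\mathcal F}(\hat p,p_{data})$. The three estimates are standard.

For $\mathcal F_{sn}$ with $H=2$, let $W$ be the first matrix, with rows $\xi_j$, and let $y$ be the output vector. Then

$$\sum_j|y_j||\xi_j|\le|y|\,\|W\|_F\le\sqrt{\min(w,d)}.$$

On the unit ball, a neuron with $|\xi|=1$ agrees up to a constant with one whose bias lies in $[-1,1]$. Symmetrization and contraction bound the expected uniform deviation of these neurons by $8/\sqrt n$.

For deeper $\mathcal F_{sn}$ we follow Bubeck & Sellke (2021). Rescale so that every matrix has norm at most one, and subtract from each layer its value at $x=0$. Each hidden layer becomes $y\mapsto\sigma(Wy+\beta)-\sigma(\beta)$ with $|y|\le1$. Truncating the entries of $\beta$ to $[-1,1]$ does not change this map.

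So $f-f(0)$ is described by at most $3wdH$ numbers in $[-1,1]$. If the descriptions of two such networks differ entrywise by at most $\delta$, the functions differ by at most $3dH\delta$ on the unit ball. The class therefore has a $1/n$-net whose size has logarithm at most $CwdH\log(nH)$. Each member is $1$-Lipschitz, hence sub-Gaussian on the sphere with variance proxy $C/d$. The maximal inequality gives the second estimate.

Finally, $\mathcal F_{cl}$ has pseudodimension $O(pH\log p)$ (Bartlett et al., 2019). A class of $[0,1]$-valued functions with pseudodimension $v$ has expected uniform deviation at most $C\sqrt{v/n}$. This gives the third estimate. $\square$
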